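# On the Inner Accuracy of Alternating Least-Squares for CCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Truly alternating least-squares (TALS) computes top-$k$ canonical subspaces by solving warm-started least-squares subproblems inexactly. Its existing guarantee asks every solve to reduce the sub-optimality by a factor polynomial in the relative gap $\gamma$. We ask which accuracy schedules are actually safe. Suppose that the $n$-th solve leaves at most a fraction $\rho_n$ of its initial sub-optimality, on every linear combination of the $k$ columns, and is otherwise arbitrary. We measure the worst-case basin of attraction by a quantity $\Lambda$, which for $k=1$ equals $\log(1/\sin^2\theta^\star)$ at the critical initial angle $\theta^\star$.

For every schedule bounded away from one, $\Lambda$ lies between constant multiples of $H$ and $H+\sup_n\rho_n$, where $H$ is the sum of the squared dyadic averages of $\sqrt{\rho_n}$ up to time $1/\gamma$. Such a schedule has a gap-independent basin if and only if these averages are square summable. For a constant accuracy $\rho$ bounded away from one, $\Lambda=(1+o(1))\rho\log(1/\gamma)$ as $\gamma\to0$. Finally, given bounds on the gap and the initial angles, a schedule that loosens over time removes every logarithm of the gap from the running time of TALS.

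## 1 Introduction

Canonical correlation analysis (CCA) finds maximally correlated projections of two data matrices $X$ and $Y$ with $d_x$ and $d_y$ features. Let $C_{xx},C_{yy}\succ0$ be their covariance matrices and $C_{xy}$ their cross-covariance matrix. The top-$k$ canonical subspaces solve

$$\max\ \operatorname{tr}(\Phi^\top C_{xy}\Psi)\quad\text{subject to}\quad \Phi^\top C_{xx}\Phi=\Psi^\top C_{yy}\Psi=I_k .$$

The canonical correlations $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of $C=C_{xx}^{-1/2}C_{xy}C_{yy}^{-1/2}$. Xu and Li [1] proposed TALS, which iterates

$$\begin{cases}\tilde\Phi_{t+1}\approx C_{xx}^{-1}C_{xy}\Psi_t, & \Phi_{t+1}=\tilde\Phi_{t+1}(\tilde\Phi_{t+1}^\top C_{xx}\tilde\Phi_{t+1})^{-1/2},\\ \tilde\Psi_{t+1}\approx C_{yy}^{-1}C_{xy}^\top\Phi_{t+1}, & \Psi_{t+1}=\tilde\Psi_{t+1}(\tilde\Psi_{t+1}^\top C_{yy}\tilde\Psi_{t+1})^{-1/2}.\end{cases}$$

The two solves are warm-started at $\Phi_t\Phi_t^\top C_{xy}\Psi_t$ and $\Psi_t\Psi_t^\top C_{xy}^\top\Phi_{t+1}$.

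The analysis in [1] needs errors of order $(\sigma_k^2-\sigma_{k+1}^2)\min\{\sin\theta_t,\cos\theta_t\}$, where $\theta_t$ is the largest principal angle to the target over both views. A user, however, chooses the number of inner steps, and so controls the ratio $\rho_n$ of final to initial sub-optimality in the $n$-th solve. At a constant angle, that analysis sets $\rho_n=O(\gamma^2)$, where $\gamma=1-\sigma_{k+1}^2/\sigma_k^2$. This raises a question: *given an arbitrary schedule $(\rho_n)$, from how far away is TALS guaranteed to converge?*

We answer it in the worst case over instances and solver outputs, with accuracy defined by Eq. (1) below.

- For schedules bounded away from one, the basin is governed by the dyadic averages of $\sqrt{\rho_n}$ (Theorem 1). This gives a necessary and sufficient condition for a gap-independent basin.
- For constant schedules, we find the threshold with its leading constant (Theorem 2). For $k=1$ and a fixed initial angle $\theta_0$, the critical accuracy as $\gamma\to0$ is
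$$\rho\sim\frac{\log(1/\sin^2\theta_0)}{\log(1/\gamma)}.$$
- Given bounds on the gap and the initial angles, an increasing schedule removes the logarithms of the gap from the running time in [1] (Theorem 3).

Section 2 reviews the literature. Section 3 states and proves the theorems, using lemmas proved in Section 4.

## 2 Related Work

Ge et al. [2] and Wang et al. [3] proved global convergence of inexact power iterations for CCA. The warm start above comes from [2], whose single-vector analysis uses a ratio of order $\gamma^2\cos^2\theta_0$. Shift-and-invert [4] and momentum [5] improve the polynomial dependence on the gap, so Theorem 3 improves the bound for TALS but is not the fastest bound for CCA. Gao et al. [6] use a constant ratio in the final stage of shift-and-invert.

The noisy power method tolerates absolute errors proportional to the gap [7]. Aguié et al. [8] extend this to the accelerated method and show that it is tight there. Our errors are proportional to the current residual, so their counterexamples do not settle our question.

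The closest results concern preconditioned inverse iteration. Knyazev and Neymeyr [9] allow any fixed relative accuracy once the Rayleigh quotient has passed the second eigenvalue. An angle bound ensures this only when $\sin^2\theta_0=O(\gamma)$. Alimisis et al. [10] obtain a gap-independent basin for a single vector, one fixed preconditioner and restricted step sizes. Our solver may behave differently at each call, and a constant accuracy then gives no such basin.

Several of our tools have precedents. Geometrically spaced spectra underlie the path-length lower bounds of Gupta et al. [11]. Potentials of the form "squared distance plus time times energy" are standard [12], as is the cutoff-and-commutator device in Lemma 3. Loosening the tolerance over time is familiar from inexact Krylov methods [13].

## 3 Analysis

**Notations** Fix $k\ge1$ and $\gamma\in(0,1/2]$, and consider all instances with $\sigma_k>0$ and $1-\sigma_{k+1}^2/\sigma_k^2\ge\gamma$. A solve with exact solution $\Phi^*$, warm start $\Phi^\circ$ and output $\tilde\Phi$ is *$\rho$-accurate* if

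$$\|(\tilde\Phi-\Phi^*)c\|_{C_{xx}}^2\le\rho\,\|(\Phi^\circ-\Phi^*)c\|_{C_{xx}}^2\quad\text{for all }c\in\mathbb R^k,\tag{1}$$

and likewise in the other view. For $k=1$ this is exactly a bound on the sub-optimality ratio. For $k>1$ it is stronger than a bound on the ratio summed over columns. It holds whenever the solver applies one linear $\sqrt\rho$-contraction to the errors of all columns, as plain or accelerated gradient descent with fixed parameters does.

Number the solves $n=1,2,\dots$, two per iteration. A *run* is any execution in which solve $n$ is $\rho_n$-accurate, where $\rho_n\in(0,1)$.

Put $W_{2t}=C_{xx}^{1/2}\Phi_t$ and $W_{2t+1}=C_{yy}^{1/2}\Psi_t$. Solve $n$ produces $W_{n+1}$ by approximating $CW_n$ for odd $n$ and $C^\top W_n$ for even $n$. Its warm start is the orthogonal projection of this target onto $\operatorname{span}W_{n-1}$.

In singular vector bases, $C=\operatorname{diag}(\Sigma,\Sigma_\perp)$ with $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_k)$. When its principal angles are below $\pi/2$, we can write $\operatorname{span}W_n=\operatorname{span}\binom{I}{z_n}$. Matrix norms are Frobenius norms, so $a_n=\|z_n\|^2$ is the sum of the squared tangents of these angles. Set $\tau_0=\max\{a_0,a_1\}$, which satisfies $\tan^2\theta_0\le\tau_0\le k\tan^2\theta_0$.

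Let $\tau^\star$ be the supremum of all $\tau$ such that, on every instance, every run with $\tau_0\le\tau$ is well defined and has $\theta_t\to0$. Define

$$\Lambda=\log(1+1/\tau^\star).$$

For $k=1$, we have $\tau^\star=\tan^2\theta^\star$ and $\Lambda=\log(1/\sin^2\theta^\star)$.

Let $S$ map $z\mapsto\Sigma_\perp z\Sigma^{-1}$ from the second view to the first, and $z\mapsto\Sigma_\perp^\top z\Sigma^{-1}$ in the other direction. On the direct sum of the two matrix spaces, $S$ is self-adjoint and $S^2\preceq(1-\gamma)I$. For any sequence $(z_n)$ in this space, denote

$$\xi_n=z_{n+1}-Sz_n,\qquad r_n=z_{n-1}-Sz_n,\qquad E_n=a_n+a_{n-1}-2\langle z_n,Sz_{n-1}\rangle .$$

We call it an *$\eta$-sequence* if $\|\xi_n\|\le\eta_n\|r_n\|$ for all $n\ge1$, where $\eta_n\in(0,1)$. We write $\lambda_n=\eta_n^2/(1-\eta_n^2)$. Lemma 1 reduces runs to such sequences. Finally, let

$$I_j=\{2^j,\dots,2^{j+1}-1\},\qquad h_j=2^{-j}\sum_{n\in I_j}\sqrt{\rho_n},\qquad J=\lfloor\log_2(1/\gamma)\rfloor .$$

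### 3.1 Arbitrary Schedules

**Theorem 1** *Given a schedule with $\rho_{\max}=\sup_n\rho_n\le\bar\rho<1$, let $H=\sum_{j=0}^{J-1}h_j^2$. Then*

$$c_1H\le\Lambda\le c_2(H+\rho_{\max}),$$

*where $c_1>0$ is absolute and $c_2$ depends only on $\bar\rho$. In particular, $\inf_\gamma\tau^\star>0$ if and only if $\sum_{j\ge0}h_j^2<\infty$.*

**Proof** *Upper bound.* Put

$$G=H+\rho_{\max},\qquad A=\frac{1-\bar\rho}{2\min\{1,G\}},\qquad \eta_n^2=\rho_n(1+A).$$

Then $\eta_n^2\le\bar\eta^2:=(1+\bar\rho)/2$ and $(1+A)H\le2\max\{1,G\}$. Let $N=2^J>1/(2\gamma)$. By Lemma 3 and the monotonicity of $E_n$ (Lemma 2), every $\eta$-sequence satisfies

$$a_n+nE_n\le B:=10\tau_0e^{2c_3\max\{1,G\}}\qquad(1\le n\le N).$$

Let $\bar\lambda=\bar\eta^2/(1-\bar\eta^2)$ and $p=(1+4\bar\lambda)N\ge2\bar\lambda/\gamma$. By Lemma 2(ii), $a_n+pE_n$ decreases geometrically for $n\ge N$. Hence $a_n\le(1+4\bar\lambda)B$ for all $n$, and $a_n\to0$.

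Lemma 1, with $A_n=A$, transfers this to every run as soon as $(1+4\bar\lambda)B<A$. For a constant $c=c(\bar\rho)$, it is therefore enough that

$$1/\tau_0>c\min\{1,G\}\,e^{c\max\{1,G\}}.$$

For a suitable $c_2$, the right-hand side is at most $e^{c_2G}-1$ for all $G>0$. Thus $\Lambda\le c_2G$.

*Lower bound.* Choose $\delta>0$ such that $\beta_j=\delta h_j^2\le1$ for all $j<J$. Let $\mu$ be the measure on the points $y_j=1-2^{-j}$, $0\le j\le J$, with tails

$$P_j=\mu([y_j,1])=\prod_{i=j}^{J-1}(1+\beta_i).$$

Its mass at $y_j$ is $\beta_jP_{j+1}$ for $j<J$, and its mass at $y_J$ is $1$. We use the quantities $m_n,\nu_n$ of Lemma 4.

Let $n\in I_j$ with $j<J$. Then $y_i^{n-1}\ge1/16$ for $i\ge j$, and

$$m_{n-1}\le P_j+\sum_{i<j}2^{j-i}P_j\,e^{1-2^{j-i}}\le2P_j\le4P_{j+1}.$$

The probability measure $y^{n-1}\mu/m_{n-1}$ therefore gives mass at least $\beta_j/64$ to $y_j$, and at least $1/64$ to $[y_{j+1},1]$. Under this measure,

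$$\nu_n^2=\frac{\operatorname{Var}y}{\mathbb Ey^2}\ge\operatorname{Var}y\ge\frac{\beta_j}{64^2}\,4^{-j-1}.$$

With $N=2^J$ and $u_n=\frac12\sum_{i=n}^{N-1}\sqrt{\rho_i}\,\nu_i$, it follows that $u_1\ge\sqrt\delta H/256$.

Take $f_n=\frac12\sinh u_n$. For $n<N$ we have $m_{n+1}\ge y_J^N\ge1/4$. Also, $\sinh(u+x/2)\le\sinh u+x\cosh u$ for $u\ge0$ and $x\in[0,1]$. Thus $(f_n)$ satisfies Eq. (7). Since $m_1\le P_0\le e^{\delta H}$, Lemma 4 gives

$$1/\tau^\star\ge\tfrac14e^{-\delta H}\sinh^2(\sqrt\delta H/256).$$

Write $x=H/256^2$. The choice $\delta=1/H$ gives $1/\tau^\star\ge x/(4e)$, which proves $\Lambda\ge c_1H$ for $x\le7$. For $x\ge7$, the choice $\delta=256^{-2}$ gives $1/\tau^\star\ge e^x/32$, and hence $\Lambda\ge x/2$. The last assertion follows by letting $\gamma\to0$. ∎

**Remark** The schedule $\rho_n=\log^{-\alpha}(n+2)$, $\alpha>0$, has a gap-independent basin exactly when $\alpha>1$. The ratios need not tend to zero, however. One may take $\rho_n=1/2$ on a fraction $1/j$ of $I_j$ and $\rho_n=1/(n+1)$ elsewhere.

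By Jensen's inequality, the average of $\log(1/\rho_n)$ over $I_j$ is at least $\log(1/h_j^2)$. If $\sum h_j^2<\infty$, this exceeds $\log j$ infinitely often. So, at a cost of $\log(1/\rho_n)$ per solve, no schedule in Theorem 1 that serves all gaps has bounded average cost.

### 3.2 Constant Accuracy

**Theorem 2** *Given $\rho_n\equiv\rho\in(0,1)$, let $L=\log(1/\gamma)$. For every $0<\omega\le(1-\rho)/2$,*

$$\frac{e^{\rho(L-6/\omega)}-1}{1+3\omega}\le\frac1{\tau^\star}\le(1+16\omega)\big(e^{\rho(L+6/\omega)}-1\big).\tag{2}$$

*Consequently, $\tau^\star=\Theta(\gamma^\rho)$ for fixed $\rho$ as $\gamma\to0$, and*

$$\Lambda=\big(1+O(L^{-1/2})\big)\,\rho L\qquad\text{uniformly in }0<\rho\le1-2L^{-1/2}.$$

**Proof** *Upper bound.* Let $\bar\lambda=(\rho+\omega)/(1-\rho-\omega)$. We construct pairs $(p_n,A_n)$ backwards from $(p_N,A_N)=(2\bar\lambda/\gamma,\ \omega/\rho)$ by

$$\eta_n^2=\rho(1+A_{n+1}),\qquad p_n=\max\{p_{n+1}-1-\lambda_n,\ 2\bar\lambda\},\qquad A_n=\Big(1-\frac{\lambda_n}{p_n}\Big)A_{n+1}.$$

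We stop when $p_n=2\bar\lambda$, and choose $N$ so that this happens at $n=1$. Inductively, $0<A_n\le\omega/\rho$ and $\lambda_n\le\bar\lambda$. For $n\ge N$, put $(p_n,A_n)=(p_N,A_N)$ and $\eta_n^2=\rho+\omega$.

Every $\eta$-sequence preserves the inequality

$$a_n+p_nE_n\le A_n.\tag{3}$$

For $n<N$ this follows from Lemma 2(i), because $(p_n+1)/(1-\lambda_n/p_n)\ge p_n+1+\lambda_n\ge p_{n+1}$. For $n\ge N$ it follows from Lemma 2(ii), which also gives $a_n\to0$ geometrically.

Since $E_n\ge\gamma a_n$, Eq. (3) implies $a_n<A_n$. By Lemma 1, every run converges if Eq. (3) holds at $n=1$. As $E_1\le4\tau_0$, we obtain $1/\tau^\star\le(1+8\bar\lambda)/A_1$.

To estimate $A_1$, note that for $n<N$ the recursion gives

$$\frac{1+1/A_n}{1+1/A_{n+1}}=1+\frac{\lambda_n}{(p_n-\lambda_n)(1+A_{n+1})}=1+\rho\,\frac{1+\lambda_n}{p_n-\lambda_n}.$$

For $n=1$ the last fraction is at most $(1+\bar\lambda)/\bar\lambda\le1/\omega$. For $2\le n<N$ it is at most $(p_{n+1}-p_n)/(p_n-\bar\lambda)$. These terms form a left Riemann sum of the decreasing function $1/(p-\bar\lambda)$, with mesh at most $1+\bar\lambda$. Their total is therefore at most $\log(2/\gamma)+(1+\bar\lambda)/\bar\lambda$. Together with $\log(1+1/A_N)\le\rho/\omega$, this yields

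$$1/A_1\le e^{\rho(L+4/\omega)}-1.$$

Using $1-\rho-\omega\ge\omega$, we also have

$$1+8\bar\lambda=\frac{1+7\rho+7\omega}{1-\rho-\omega}\le\frac{1+7\omega}{1-\omega}\Big(1+\frac\rho\omega\Big)^2\le(1+16\omega)e^{2\rho/\omega}.$$

Multiplying the last two bounds proves the upper bound in Eq. (2).

*Lower bound.* We may assume $L>6/\omega$. In Lemma 4, take $d\mu=\rho(1-y)^{\rho-1}dy$ on $[0,1-\gamma]$. Denote

$$q=\gamma^\rho,\qquad w_n=q(1-\gamma)^n,\qquad \Delta_n=m_n-m_{n+1}.$$

Then $m_0=1-q$, and integration by parts gives

$$(n+1)\Delta_n=\rho(m_{n+1}+w_{n+1}).\tag{4}$$

Equivalently, $m_{n-1}/m_n=1+\beta_n/n$, where now $\beta_n=\rho(1+w_n/m_n)$.

At $n=0$, Eq. (4) gives $m_1+q\ge1/(1+\rho)$, and hence $m_1\ge q\rho(L-1)>\rho q/\omega$. Let $N\ge1$ be the last index with $m_N\ge\rho q/\omega$. Eq. (4) at $n=N$ shows that $m_N\le2\rho q/\omega$.

Fix $1\le n<N$. Put $\zeta=\rho q/m_{n+1}\le\omega$ and $x=\Delta_n/m_{n+1}=\beta_{n+1}/(n+1)$. Then $\beta_{n+1}\le1+\zeta$, and

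$$\beta_{n+1}-\beta_n\le\rho w_{n+1}\Big(\frac1{m_{n+1}}-\frac1{m_n}\Big)\le\zeta x.$$

Thus $\beta_n\ge(n+1-\zeta)x$, and

$$\nu_n^2=1-\frac{1+x}{1+\beta_n/n}\ge\frac{(1-\zeta)x}{n+\beta_{n+1}}\ge\frac{x}{(n+1)(1+3\zeta)}.$$

Combining this with Eq. (4), and writing $b=q(1+3\rho+3\omega)$, we get

$$\Delta_n^2\le\rho\nu_n^2m_{n+1}(m_{n+1}+q)(1+3\zeta)\le\rho\nu_n^2m_{n+1}(m_{n+1}+b).$$

Take $R=b+2m_N$ and $f_n=(m_n-m_N)/\sqrt R$. Then $f_n-f_{n+1}=\Delta_n/\sqrt R$ and $m_{n+1}+f_{n+1}^2\ge m_{n+1}(m_{n+1}+b)/R$, so Eq. (7) holds.

Let $Q=1+3\rho+4\rho/\omega$, which satisfies $(1+\rho)Q\le e^{6\rho/\omega}<1/q$. Lemma 4 yields

$$\frac1{\tau^\star}\ge\frac{f_1^2}{m_1}\ge\frac{m_1-2m_N}{R}\ge\frac{(1+\rho)^{-1}-qQ}{(1+3\omega)qQ}\ge\frac{e^{\rho(L-6/\omega)}-1}{1+3\omega}.$$

For the first consequence, take $\omega=(1-\rho)/2$. For the second, take $\omega=L^{-1/2}$ and use Bernoulli's inequality: for $x\ge0$, the quantity $\log(1+K(e^x-1))$ is at most $Kx$ if $K\ge1$, and at least $Kx$ if $0<K\le1$. ∎

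**Remark** For $k=1$ and $\theta_0=\pi/4$, the critical ratio is asymptotic to $1/\log_2(1/\gamma)$, compared with the $O(\gamma^2)$ used in [1, 2]. For a fixed ratio, the basin $\tau_0\lesssim\gamma^\rho$ is polynomially larger than the region $\tau_0\lesssim\gamma$ suggested by [9]. The bounds on $\tau^\star$ do not involve $k$, the dimensions or $\sigma_1/\sigma_k$.

### 3.3 Running Time

**Theorem 3** *Given $\gamma$ and a positive bound $\tau\ge\tau_0$, let $N=\lceil1/\gamma\rceil$, $\ell=\log(e+\tau)$ and*

$$A_n=10\tau\Big(1+\frac1{4N}\Big)^{-\max\{n-N,0\}},\qquad \rho_n=\frac{\min\{n,N\}}{3N(1+A_{n+1})}.$$

*For $\epsilon\in(0,1/2]$, TALS reaches $\tan\theta_T\le\epsilon$ in $T=O(\gamma^{-1}(\ell+\log\frac1\epsilon))$ iterations. With accelerated gradient descent as the inner solver, the running time is*

$$O\Big(\frac{k\,\mathrm{nnz}(X,Y)\sqrt\kappa}{\gamma}\Big(\ell^2+\log\frac1\epsilon\Big)+\frac{k^2d}{\gamma}\Big(\ell+\log\frac1\epsilon\Big)\Big).$$

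*Here $d=\max\{d_x,d_y\}$, the number of nonzero data entries $\mathrm{nnz}(X,Y)$ is taken to be at least $d$, and $\kappa$ is the larger condition number of $C_{xx}$ and $C_{yy}$.*

**Proof** Let $p_n=\min\{n,N\}$ and choose $\eta_n$ so that $\lambda_n=p_n/(2N)$. Then $\eta_n^2\ge\rho_n(1+A_{n+1})$.

For $n\le N$, Lemma 2(i) gives $a_n+nE_n\le5\tau(1-\frac1{2N})^{-N}\le10\tau$. For $n\ge N$, Lemma 2(ii) with gap bound $1/N$ divides $a_n+NE_n$ by at least $1+\frac1{4N}$ at each step. Thus $a_n+p_nE_n\le A_n$ throughout. Lemma 1 transfers this to the run and gives the bound on $T$.

We have $\sum_{n\le N}\log(N/n)\le N$. Also, $A_n>1$ for only $O(N\ell)$ indices, and $\log(1+A_n)=O(\ell)$. Hence

$$\sum_{n\le2T}\log(2/\rho_n)=O(T+N\ell^2).$$

After $m$ steps, constant-parameter accelerated gradient descent leaves at most a fraction $2(1-\kappa^{-1/2})^m$ of the initial sub-optimality [14, Theorem 2.2.3]. Its error map is linear and common to all columns, so $O(\sqrt\kappa\log(2/\rho_n))$ steps ensure Eq. (1). Each step costs $O(k\,\mathrm{nnz}(X,Y))$. Warm starts and normalizations add $O(k\,\mathrm{nnz}(X,Y)+k^2d)$ per solve. ∎

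## 4 Auxiliary Lemmas

**Lemma 1** *Let $A_n>0$ and $\eta_n^2\ge\rho_n(1+A_{n+1})$. Suppose that every $\eta$-sequence starting from $z_0,z_1$ has $a_n<A_n$ for all $n\ge2$. Then every run from this start is well defined, and its $(z_n)$ is an $\eta$-sequence.*

**Proof** Assume that $z_0,\dots,z_n$ are defined and begin an $\eta$-sequence. Eq. (1) is invariant under a change of basis of $\mathbb R^k$. We may therefore write the output of solve $n$, up to such a change, as $P+F$, where $P=\binom{I}{Sz_n}$ and

$$\|Fc\|\le\sqrt{\rho_n}\,\operatorname{dist}\Big(Pc,\ \operatorname{span}\tbinom{I}{z_{n-1}}\Big)\le\sqrt{\rho_n}\min\{\|Pc\|,\|r_nc\|\}.$$

Thus $\|F\|^2\le\rho_n\|r_n\|^2$, and $P+sF$ has rank $k$ for all $s\in[0,1]$. Its span depends continuously on $s$.

Let $\mathcal T$ be the set of $s$ for which this span is $\operatorname{span}\binom{I}{z(s)}$ with $\|z(s)\|^2\le A_{n+1}$. It is closed by compactness. It contains $0$, since continuing $z_0,\dots,z_n$ with zero errors gives an $\eta$-sequence.

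For $s\in\mathcal T$, the identity $[-z(s),\ I](P+sF)=0$ gives

$$\|z(s)-Sz_n\|^2=s^2\|[-z(s),\ I]F\|^2\le(1+A_{n+1})\rho_n\|r_n\|^2.$$

So $z_0,\dots,z_n,z(s)$, continued with zero errors, is an $\eta$-sequence, and $\|z(s)\|^2<A_{n+1}$. Hence $\mathcal T$ is also open in $[0,1]$. It follows that $1\in\mathcal T$, which completes the induction. ∎

**Lemma 2** *Let $D_n=\langle z_n,(I-S^2)z_n\rangle$. Every sequence satisfies*

$$E_n=\|r_n\|^2+D_n,\qquad E_{n+1}=\|\xi_n\|^2+D_n,\qquad a_{n+1}+E_{n+1}=a_n+2\langle z_{n+1},\xi_n\rangle.\tag{5}$$

*Also, $E_n\ge\gamma a_n$ and $E_1\le4\tau_0$. An $\eta$-sequence further satisfies $\|\xi_n\|^2\le\lambda_n(E_n-E_{n+1})$, and:*

*(i) for $p>0$, $\ (1-\lambda_n/p)\,a_{n+1}+(p+1)E_{n+1}\le a_n+pE_n$;*

*(ii) for $p\ge2\lambda_n/\gamma$, $\ \big(1+\frac{\gamma}{2+2\gamma p}\big)(a_{n+1}+pE_{n+1})\le a_n+pE_n$.*

**Proof** Expanding the squares gives Eq. (5). The next two bounds follow from $D_n\ge\gamma a_n$ and $E_1\le(\|z_0\|+\|z_1\|)^2$. For an $\eta$-sequence,

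$$E_n-E_{n+1}=\|r_n\|^2-\|\xi_n\|^2\ge\|\xi_n\|^2/\lambda_n.$$

Therefore

$$2\langle z_{n+1},\xi_n\rangle\le\frac{\lambda_n}{p}a_{n+1}+\frac p{\lambda_n}\|\xi_n\|^2\le\frac{\lambda_n}{p}a_{n+1}+p(E_n-E_{n+1}),$$

which proves (i). For (ii), combine (i) with $(\lambda_n/p)a_{n+1}\le E_{n+1}/2$ and $a_{n+1}+pE_{n+1}\le(p+1/\gamma)E_{n+1}$. ∎

**Lemma 3** *Let $\eta_n\le\bar\eta<1$ and $g_j=2^{-j}\sum_{n\in I_j}\eta_n$. There is a constant $c_3=c_3(\bar\eta)$ such that every $\eta$-sequence satisfies*

$$a_M+\sum_{n=1}^ME_n\le10\tau_0\exp\Big(c_3\sum_{j<J}g_j^2\Big)\qquad(1\le M\le2^J).$$

**Proof** Constants hidden in $\lesssim$ depend only on $\bar\eta$. Put $e_j=(2^jE_{2^j})^{1/2}$, $e_{-1}=e_0$ and $g_{-1}=0$. We first show that

$$\sum_{n\in I_j}\|\xi_n\|\lesssim(g_{j-1}+g_j)\,e_{j-1}.\tag{6}$$

For $j=0$ this follows from $\|r_1\|^2\le E_1$. For $j\ge1$, let $s=2^{j-1}$ and work on the window $s\le n<4s$. Unrolling $z_{n+1}=Sz_n+\xi_n$ gives, for $n>s$,

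$$r_n=(I-S^2)S^{n-1-s}z_s+(K*\xi)_n,\qquad (K*\xi)_n=\sum_{i=s}^{n-1}K_{n-i}\xi_i,$$

where $K_1=-S$ and $K_m=(I-S^2)S^{m-2}$ for $m\ge2$.

For $y\in[0,1]$ and $\alpha\ge0$ we have $(1-y)y^\alpha\le1/(\alpha+1)$. Hence $K_m$ has operator norm at most $2/m$, and the first term of $r_n$ has squared norm at most $D_s/(n-s)$.

Convolution with $K$ is also an $\ell^2$ contraction on the window. Indeed, for any inputs $\zeta_n$, the sequence that vanishes at times $s-1,s$ and has errors $\zeta_n$ has residuals $(K*\zeta)_n$. By Eq. (5), its energy starts at zero, stays nonnegative and has increments $\|\zeta_n\|^2-\|(K*\zeta)_n\|^2$.

Now take $\zeta_n=(n-s)\xi_n$. For $n>s$,

$$(n-s)r_n=(K*\zeta)_n+(n-s)(I-S^2)S^{n-1-s}z_s+\sum_{i=s}^{n-1}(n-i)K_{n-i}\xi_i .$$

The last two terms have total norm at most $Q=\sqrt{3sE_s}+2\sum_{s\le i<4s}\|\xi_i\|$. Lemma 2 gives $\sum_{i\ge s}\|\xi_i\|^2\lesssim E_s$, so $Q\lesssim e_{j-1}$ by Cauchy–Schwarz. Throughout the window,

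$$\|\zeta_n\|\le\eta_n\big(\|(K*\zeta)_n\|+Q\big).$$

Let $u=\sum_{s\le n<4s}\eta_n=s(g_{j-1}+2g_j)$, which also bounds $\sum\eta_n^2$. Taking $\ell^2$ norms gives $\|\zeta\|_{\ell^2}\le Q\sqrt u/(1-\bar\eta)$. Taking $\ell^1$ norms then gives

$$\|\zeta\|_{\ell^1}\le\sqrt u\,\|\zeta\|_{\ell^2}+uQ\lesssim uQ.$$

Since $n-s\ge s$ on $I_j$, Eq. (6) follows.

Let $B_j=\max_{1\le M\le2^j}(a_M+\sum_{n=1}^ME_n)$, so that $B_0\le5\tau_0$. As $E_n$ is nonincreasing, $\sum_{j=0}^me_{j-1}^2\le2B_m$. For $n\in I_j$, Eq. (6) gives $\|z_{n+1}\|\le\|z_{2^j}\|+\sum_{i\in I_j}\|\xi_i\|\lesssim\sqrt{B_j}$. Summing the last identity in Eq. (5), we obtain, for some $c=c(\bar\eta)$,

$$\begin{aligned}B_{m+1}&\le B_0+c\sum_{j\le m}(g_{j-1}+g_j)\sqrt{B_j}\,e_{j-1}\\&\le B_0+\tfrac12B_{m+1}+c^2\sum_{j\le m}(g_{j-1}+g_j)^2B_j .\end{aligned}$$

The discrete Grönwall inequality yields $B_J\le2B_0\exp(8c^2\sum_{j<J}g_j^2)$. ∎

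**Lemma 4** *Let $\mu$ be a finite positive measure on $[0,1-\gamma]$ with moments $m_n=\int y^nd\mu>0$, and put $\nu_n=(1-m_n^2/(m_{n-1}m_{n+1}))^{1/2}$. Suppose that $f_1,\dots,f_N\ge0$, $f_N=0$ and*

$$f_n\le f_{n+1}+\nu_n\sqrt{\rho_n(m_{n+1}+f_{n+1}^2)}\qquad(1\le n<N).\tag{7}$$

*Then $1/\tau^\star\ge f_1^2/m_1$.*

**Proof** Assume $f_1>0$, and first let $k=1$. By Carathéodory's theorem, we may replace $\mu$ by finitely many atoms $y_i\in[0,1-\gamma]$, of masses $\mu_i$, without changing $m_0,\dots,m_N$. Take

$$C_{xx}=C_{yy}=I,\qquad C=\operatorname{diag}(1,M),\qquad M=\operatorname{diag}(\sqrt{y_i}),\qquad v=(\sqrt{\mu_i})_i .$$

The joint covariance is positive semidefinite, so this is a CCA instance, and its gap is at least $\gamma$. Note that $\|M^nv\|^2=m_n$, and that $\nu_n$ is the sine of the angle between $M^{n-1}v$ and $M^{n+1}v$.

We construct a run with $W_n\propto(x_n,M^nv)$, where

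$$x_0=f_1\sqrt{m_0/m_1},\qquad x_1=f_1,\qquad x_{n+1}=\min\{x_n,f_{n+1}\}.$$

It has $\tau_0=m_1/f_1^2$. Up to scale, the target of solve $n$ is $w=(x_n,M^{n+1}v)$. Dropping the first coordinate shows that its distance from $\operatorname{span}W_{n-1}$ is at least $\nu_n\sqrt{m_{n+1}}$. Its distance from the line through $(x_{n+1},M^{n+1}v)$ is

$$\frac{(x_n-x_{n+1})\sqrt{m_{n+1}}}{\sqrt{m_{n+1}+x_{n+1}^2}}\le\sqrt{\rho_n}\,\nu_n\sqrt{m_{n+1}}.$$

This inequality is trivial if $x_{n+1}=x_n$, and otherwise follows from $x_n\le f_n$ and Eq. (7). The projection of $w$ onto that line is therefore a nonzero $\rho_n$-accurate output.

At time $N$ we have $x_N=0$. Exact solves from then on keep both views orthogonal to the leading canonical vectors, so the run does not converge to them.

For $k>1$, add $k-1$ canonical pairs of correlation one, include them exactly in the start, and solve their columns exactly. The gap bound, $\tau_0$ and Eq. (1) are unaffected. ∎

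## 5 Conclusion

For schedules bounded away from one, each doubling of the number of solves up to $1/\gamma$ shrinks the guaranteed basin of TALS according to the squared average of $\sqrt{\rho_n}$ over that period. Constant schedules obey the sharp law $\Lambda\sim\rho\log(1/\gamma)$, and a schedule tuned to the gap avoids the logarithm. The lower bounds describe what Eq. (1) alone can certify, so a particular solver may do better. We have not treated momentum, or block solvers that only control the sub-optimality summed over columns.
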